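# COMPUTING STAIRCASE MAXIMAL DUAL-FEASIBLE FUNCTIONS WITH FEW STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every optimal dual solution of the linear relaxation of the cutting stock problem can be completed to a staircase maximal dual-feasible function. We ask how to find a completion with as few steps as possible. Let $s^*$ be the minimum number of steps, and let $k$ be the largest number of items of positive dual value that fit into one roll. We compute a completion with at most $\max\{1,k-3\}\,s^*$ steps, in time polynomial in the input length and in $s^*$. If all items are longer than one fifth of the roll, this is an exact polynomial algorithm. For any smaller threshold the problem is strongly NP-hard, even when the dual solution is unique. For $k=5$, our factor 2 is best possible, provided that the Unique Games Conjecture holds and NP $\not\subseteq$ BPP.

**Keywords:** Integer programming, dual-feasible functions, cutting stock, approximation algorithms.

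## 1. INTRODUCTION

A function $f:[0,1]\to[0,1]$ is a *dual-feasible function (DFF)* if $\sum x_i\le1$ implies $\sum f(x_i)\le1$ for every finite list of nonnegative numbers $x_i$. It is *maximal* (MDFF) if no other DFF dominates it pointwise. For the use of these functions in lower bounds and cutting planes, see [Clautiaux *et al.*, 2010]. We rely on the following characterization [Carlier and Néron, 2007; Rietz *et al.*, 2010].

**Theorem 1:** A function $f:[0,1]\to[0,1]$ is an MDFF if and only if $f(0)=0$, $f(x)+f(1-x)=1$ for all $x$, and $f$ is superadditive. Under the first two conditions, superadditivity is equivalent to

$$f(x)+f(y)+f(z)\le1\quad\text{for all }x,y,z>0\text{ with }x+y+z=1.\tag{1}$$

In particular, every MDFF is nondecreasing.

Consider a cutting stock instance $E=(m;L;\mathbf l;\mathbf b)$ with roll length $L$, item lengths $\ell_i\le L$ and demands $b_i$, all positive integers. Put $x_i:=\ell_i/L$. A *pattern* is a vector $\mathbf a\in\mathbb N^m$ with $\sum a_ix_i\le1$. The dual of the relaxation of [Gilmore and Gomory, 1961] is

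$$\max\{\mathbf b^T\mathbf d:\ \mathbf d\ge0,\ \mathbf a^T\mathbf d\le1\text{ for all patterns }\mathbf a\}.\tag{2}$$

Let $\mathbf d$ be a rational optimal solution. An *extension* of $\mathbf d$ is an MDFF with $f(x_i)=d_i$ for all $i$. It suffices to verify $f(x_i)\ge d_i$, because the vector $(f(x_i))_i$ is feasible for (2) and $\mathbf b>0$.

In [Rietz *et al.*, 2011], staircase extensions were proposed as a source of new MDFFs. The missing values were chosen by hand for a small instance, and the choice was seen not to be unique. This raises the question studied here: *can the simplest staircase extension be computed?*

The number of *steps* of an MDFF is the number of its distinct values. By symmetry, an MDFF with $q$ values in $(0,1/2)$ has $2q+3$ steps. Let $s^*$ be the minimum number of steps of an extension, and let

$$k:=\lfloor 1/\min\{x_i:d_i>0\}\rfloor .$$

Section 2 gives an algorithm with ratio $\max\{1,k-3\}$, which is polynomial for fixed $k$ and exact for $k\le4$. Section 3 shows that the case $k=5$ is as hard to approximate as vertex cover in graphs of bounded degree.

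We know of no earlier work on minimizing the number of steps. The computer search of [Köppe and Wang, 2017], for example, produces extreme functions on a prescribed grid. The following known constructions serve as tools and for comparison.

- *Symmetrization* (see [Clautiaux *et al.*, 2010; Rietz *et al.*, 2010]). Let $g:[0,\frac12]\to[0,\frac12]$ be superadditive with $g(\frac12)=\frac12$, and let it satisfy (1) for arguments below $\frac12$. Extend it by $g(x):=1-g(1-x)$. The result is an MDFF, since (1) follows from superadditivity when one argument is at least $\frac12$.

- *Knapsack closure*, based on the knapsack functions of [Gilmore and Gomory, 1966]. A *point* is a pair consisting of a positive size and a nonnegative value. For a finite set $S$ of points, let $\varphi_S(x)$ be the largest total value of a multiset from $S$ of total size at most $x$. This function is superadditive. Call $S$ *feasible* if $\varphi_S(1)\le1$. In that case, symmetrizing the restriction of $\varphi_S$ to $[0,\frac12)$ gives an MDFF $f_S\ge\varphi_S$. For $S=\{(x_i,d_i)\}_i$ we obtain an extension, called the *closure* of $\mathbf d$. Counting the multisets of size below $\frac12$ gives

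$$s^*\le2\binom{m+\lfloor k/2\rfloor}{\lfloor k/2\rfloor}+1.\tag{3}$$

- *Equally spaced staircases*, whose values below $\frac12$ form an arithmetic progression. The family of [Rietz *et al.*, 2011] is of this kind.

## 2. EXTENSIONS WITH FEW STEPS

The closure assigns to a group of items exactly the sum of their dual values. Steps can be saved by rounding such sums up to values that are needed anyway.

**Example:** Let $L=100$, $\mathbf l=(21,22,78,79)^T$ and $\mathbf b=(1,1,1,1)^T$. Then $\mathbf d=\mathbf l/100$ is optimal. The closure takes the values $0.21$, $0.22$, $0.42$, $0.43$ and $0.44$ in $(0,\frac12)$, so it has 13 steps. The last three values can all be raised to $\frac12$. Indeed, the symmetric function equal to $0$ on $[0,0.21)$, to $0.21$ on $[0.21,0.22)$, to $0.22$ on $[0.22,0.42)$ and to $\frac12$ on $[0.42,0.58]$ is an extension with 7 steps.

In general, several roundings may be harmless separately and violate (1) together. We show that every such conflict involves few roundings. The conflicts are then resolved by the reweighting method of [Clarkson, 1993; Brönnimann and Goodrich, 1995]. The underlying fact that unions of $r$ intervals can be pierced at $r$ times the fractional cost is known; see [Alon, 1998].

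<u>*Assertion 1:*</u> Given $E$ and a rational optimal solution $\mathbf d$ of (2), one can compute an extension with at most

$$\max\{1,k-3\}\,s^*\le(s^*)^2$$

steps, in time polynomial in the binary input length and in $s^*$. For fixed $k$, the time is polynomial in the input length. If all $\ell_i>L/5$, the extension has the minimum number of steps.

**Proof:** Put $r:=\max\{1,k-3\}$. If $x$ is the smallest size with positive dual value, every extension satisfies $f(0)<f(x)<\dots<f(kx)$. Hence $k<s^*$ and $rs^*\le(s^*)^2$. The statement for fixed $k$ will follow from (3), and the last statement from $k\le4$.

*Restriction to a grid.* Let $D$ be the least even common denominator of the $d_i$, and let $U:=\frac1D\mathbb Z\cap(0,\frac12)$. If $f$ is an extension, then $\lfloor Df\rfloor/D$ meets the requirements for symmetrization on $[0,\frac12]$. The resulting MDFF is an extension with no more steps than $f$.

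We may therefore fix an optimal extension $f^*$ whose set $Y^*$ of values in $(0,\frac12)$ is contained in $U$. This set contains $Y_0:=\{d_1,\dots,d_m\}\cap U$. Put $q^*:=|Y^*\setminus Y_0|$.

*Testing a set of values.* Let $Y_0\subseteq Y\subseteq U$. We describe a test that returns one of the following:

- an extension whose values in $(0,\frac12)$ belong to $Y$;
- a union $Z$ of at most $r$ intervals of $U$ with $Z\cap Y=\emptyset$ and $Z\cap Y^*\ne\emptyset$.

Put $\bar Y:=Y\cup\{\frac12\}$. For $0<v\le\frac12$, let $v^+$ be the least element of $\bar Y$ that is at least $v$. For $y\in\bar Y$ in increasing order, let $t(y)$ be the smallest number below $\frac12$ among

$$x_i\quad(d_i=y)\qquad\text{and}\qquad t(y')+t(y'')\quad\big(y',y''\in\bar Y,\ (y'+y'')^+=y\big).\tag{4}$$

If there is none, put $t(y):=\infty$. This is well defined, because $y',y''<y$ in (4). Now search for a conflict of one of three kinds, where $y,y',y''\in\bar Y$ need not be distinct:

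1. $t(y)+t(y')\le\frac12$ and $y+y'>\frac12$;
2. $t(y)+t(y')+t(y'')\le1$ and $y+y'+y''>1$;
3. $t(y)+x_i\le1$ and $y+d_i>1$, for an item with $x_i>\frac12$.

Suppose there is no conflict. Put $g(\frac12):=\frac12$ and

$$g(x):=\max\big(\{0\}\cup\{y\in\bar Y:t(y)\le x\}\big)\quad\text{for }x<\tfrac12 .$$

This function is nondecreasing. It is superadditive by (4) and the absence of conflict 1. It satisfies (1) for arguments below $\frac12$ by the absence of conflict 2. Let $f$ be its symmetrization.

If $x_i\le\frac12$, then $d_i\le\frac12$, so $d_i\in\bar Y\cup\{0\}$ and $f(x_i)\ge d_i$. If $x_i>\frac12$, the absence of conflict 3 gives $f(x_i)=1-g(1-x_i)\ge d_i$. Thus $f$ is the required extension.

Suppose instead that there is a conflict. Unfolding (4) represents each $t(y)$ in it by a binary tree. The leaves are items of positive dual value, and so have size above $1/(k+1)$. An inner node has the total size of its two children and the value $v^+$, where $v$ is the sum of their values. Let $Z$ be the union of the sets $[v,v^+)\cap U$ over all inner nodes of these trees. Then $Z\cap Y=\emptyset$.

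In conflict 2, the three trees have at most $k$ leaves in total, hence at most $k-3$ inner nodes. In conflicts 1 and 3, the trees have total size at most $\frac12$. They have at most $\lfloor k/2\rfloor$ leaves, hence at most $\lfloor k/2\rfloor-1\le r$ inner nodes. So $Z$ consists of at most $r$ intervals.

Assume that $Z\cap Y^*=\emptyset$. We claim that $f^*(t)\ge y$ at every node of size $t$ and value $y$. This holds at the leaves. At an inner node, induction and superadditivity give $f^*(t)\ge v$. Since $f^*$ has no value in $[v,v^+)$, it follows that $f^*(t)\ge v^+$. Applied to the roots, the claim shows that $f^*$ violates the definition of a DFF (for conflict 1, take both sizes twice). Hence $Z\cap Y^*\neq\emptyset$.

*Choosing the values.* First test $Y_0$. This returns an extension if $q^*=0$. If it fails, run the following phase for $q=1,2,\dots$ until an extension is found.

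Put $\theta:=1/(rq+1)$ and give every element of $U$ weight 1. In each round, let $W$ be the total weight. For $j=1,\dots,rq$, let $y_j$ be the least $y\in U$ such that $U\cap(0,y]$ has weight at least $j\theta W$. Test

$$Y:=Y_0\cup\{y_1,\dots,y_{rq}\}.$$

If a set $Z$ is returned, multiply the weights of its elements by $1+\theta$. End the phase after $2q\theta^{-2}\lceil\log_2D\rceil+1$ rounds.

We show that phase $q=q^*$ succeeds if it is reached. An interval of $U$ that avoids $Y$ has weight at most $\theta W$. A failed round therefore multiplies $W$ by at most $1+r\theta^2$. On the other hand, every $Z$ meets $Y^*\setminus Y_0$. After $J$ failed rounds, some element of this set has been reweighted at least $J/q$ times, so

$$(1+\theta)^{J/q}\le D(1+r\theta^2)^J.$$

Using $\ln(1+\theta)\ge\theta-\theta^2/2$ and $rq\theta=1-\theta$, we obtain

$$\ln D\ge\frac{J\theta}{q}\Big(1-\frac\theta2-rq\theta\Big)=\frac{J\theta^2}{2q}.$$

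Thus not all rounds of the phase can fail. The extension found has at most $3+2|Y_0|+2rq^*\le rs^*$ steps.

Finally, $U$ need not be listed. After $J$ rounds, the weights are powers of $1+\theta$ that are constant on each of at most $2rJ+1$ intervals. Each $y_j$ is found by scanning these intervals and performing one division. Since $q,r\le s^*$, the number of operations and the lengths of all numbers are polynomial in the input length and $s^*$. ∎

If $\mathbf d$ is a basic solution, then $s^*$ is even attained by an extreme MDFF. To see this, take an extreme point of the compact convex set of extensions that are constant on every step of $f^*$. If it is the mean of two MDFFs, both are constant on these steps by monotonicity. Both extend $\mathbf d$, because $\mathbf d$ is a vertex. Hence they coincide.

## 3. HARDNESS FOR FIVE ITEMS PER ROLL

With five items in a pattern, two rounded pairs can conflict through the fifth item. We use this to encode the edges of a graph. Two known results on minimum vertex cover are needed.

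- There is a constant $c_0>1$ such that approximation within $c_0$ is NP-hard in graphs of maximum degree 3 [Alimonti and Kann, 2000].
- Assume the Unique Games Conjecture and NP $\not\subseteq$ BPP. For every $c<2$ there is a $\Delta$ such that no polynomial algorithm achieves ratio $c$ in graphs of maximum degree $\Delta$ [Austrin *et al.*, 2011].

The main obstacle is that the items encoding the edges also cost steps. We therefore use many copies of the graph, labelled so that few distinct sums occur along their edges. Labellings of this kind are familiar from sums-and-differences problems [Katz and Tao, 1999].

<u>*Assertion 2:*</u> Fix $0<\varepsilon<1/30$. Consider the instances, written in unary, in which all $\ell_i>(1/5-\varepsilon)L$ and (2) has a unique optimal solution.

(a) For some constant $c>1$, it is NP-hard to approximate $s^*$ within the factor $c$.

(b) If the Unique Games Conjecture holds and NP $\not\subseteq$ BPP, no polynomial algorithm approximates $s^*$ within a constant factor below 2.

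For these instances, the extensions are exactly the MDFFs that attain the Gilmore–Gomory bound.

**Proof:** Fix positive integers $\Delta$ and $R$. Constants in $O(\cdot)$ may depend on $\Delta$, $R$ and $\varepsilon$. Let $G$ be a graph with $N$ vertices, none isolated, of maximum degree at most $\Delta$ and with vertex cover number $\tau$. We may assume that $N$ is large. We specify the items as points $(x_i,d_i)$ and choose the demands afterwards.

*Labels.* Colour $G$ properly with $\Delta+1$ colours. Let $\Pi$ be the set of all maps from the colours to $\{-1,1\}\times\{1,2\}$, and put $n:=|\Pi|=4^{\Delta+1}$. Write $(\sigma_\pi(u),\rho_\pi(u))$ for the image under $\pi\in\Pi$ of the colour of $u$.

Put $T:=N^2$ and $Q:=\{-T,\dots,T\}^\Pi$. Number the coordinates from $0$ to $n-1$, and let $\langle p\rangle:=\sum_i p_i(2T+1)^i$. This map is linear, and injective on $Q$. Set

$$K:=10\cdot3^{R+1},\qquad A:=10K|Q|.$$

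The *types* are the following vectors in $\mathbb Z^{2N}$:

- two unit vectors $u_1,u_2$ for each vertex $u$, all distinct;
- the vector $e_{uw}:=-(u_1+u_2+w_1+w_2)$ for each edge $uw$;
- the vector $0$.

Five types sum to zero only if all are $0$, or if they are $u_1,u_2,w_1,w_2,e_{uw}$ for an edge $uw$. Call these quintuples *balanced*.

Choose a linear map $\psi:\mathbb Z^{2N}\to\mathbb Z$ that is injective on the set of sums of at most five types. Its coefficients can be chosen one at a time and polynomially bounded: each of the polynomially many nonzero differences excludes at most one value for the coefficient of its last nonzero coordinate.

*Core items.* Write $[c;a,b]$ for the point $(c+\eta a,c+\eta b)$, and call $a$ and $b$ its *offsets*. The number $\eta>0$ is fixed below. The core items are

$$\big[\tfrac15;\ A\psi(\vartheta)+K\langle p\rangle+\alpha,\ A\psi(\vartheta)+K\langle p\rangle+\beta\big]\tag{5}$$

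for all choices in the following table. The last row defines the *anchor*.

| type $\vartheta$ | vector $p$ | $(\alpha,\beta)$ |
|---|---|---|
| $u_1$ | $p\in Q$, with $p_\pi=0$ unless $\rho_\pi(u)=1$ | $(3^j,-3^{R-j})$, $0\le j\le R$ |
| $u_2$ | $p\in Q$, with $p_\pi=0$ unless $\rho_\pi(u)=2$ | $(0,0)$ |
| $e_{uw}$ | $p\in Q+Q$, with $p_\pi=0$ unless $\sigma_\pi(u)=\sigma_\pi(w)$ | $(-2\cdot3^j,3^{R-j})$, $0\le j<R$ |
| $0$ | $p=0$ | $(-K/10,0)$ |

In all cases,

$$|\alpha|,|\beta|\le K/10,\qquad |K\langle p\rangle+\alpha|,\ |K\langle p\rangle+\beta|\le A/10.\tag{6}$$

Within a row of the table, $\alpha$ and $\beta$ vary in the same direction with $j$. Together with (6), this shows that *a core item of larger value has larger size*.

*Auxiliary items.* These serve only to make the dual solution unique. Let $(a_\nu,b_\nu)$, $\nu=1,\dots,M$, be the offsets of the core items other than the anchor. All core offsets are bounded in absolute value by $B:=A(1+\max_\vartheta|\psi(\vartheta)|)$.

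Let $H$ be the least power of two above $10B(M+1)$, and put $H_\nu:=H+10B\nu$. Let $\eta:=4^{-\kappa}/12$, where $\kappa$ is the least positive integer with $\eta H\le10^{-4}\varepsilon$. Add the following items.

- *Link items* $[\frac7{15};-H_\nu-a_\nu,-H_\nu-b_\nu]$ for $\nu=1,\dots,M$.
- *Diagonal items* $[\frac13;h,h]$. Here $h$ runs through $0$, the numbers $-(-2)^j$ for $0\le j\le2\kappa$, and the numbers $\pm\lfloor z/2^j\rfloor$ and $\pm\lceil z/2^j\rceil$ for $j\ge0$ and $z\in\bigcup_\nu\{H_\nu,H_\nu+b_\nu\}$.

The diagonal item with $h=-4^\kappa$ is $(\frac14,\frac14)$. The only diagonal offsets within distance $2B$ of $H_\nu$ are $H_\nu$ and $H_\nu+b_\nu$.

All sizes exceed $\frac15-\varepsilon$ and have the polynomially bounded denominator $L:=60\cdot4^\kappa$. For each type, some coordinate of $p$ is always zero. Hence $M=O(NT^{n-1})$ and $m=O(NT^{n-1}\log N)$.

*A vertex cover gives a feasible set.* Let $C$ be a minimum vertex cover. Put

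$$c_{u,p}:=A\psi(u_1+u_2)+K\langle p\rangle .$$

The sums of an item of type $u_1$ and an item of type $u_2$ are exactly the points

$$(t_{u,p,j},v_{u,p,j}):=\big[\tfrac25;\ c_{u,p}+3^j,\ c_{u,p}-3^{R-j}\big],\qquad p\in Q,\ 0\le j\le R.\tag{7}$$

Let $S$ consist of all items and the following *rounded pairs*, each of which carries two types:

- $[\frac25;c_{u,p},c_{u,p}]$, of types $u_1,u_2$, for $u\notin C$ and $p\in Q$;
- $[\frac25;A\psi(\vartheta+\vartheta')-A/5,\ A\psi(\vartheta+\vartheta')+A/5]$, for every multiset $\{\vartheta,\vartheta'\}$ of two types that is not contained in a balanced quintuple.

We claim that $S$ is feasible. Take a multiset from $S$ of total size at most 1. It has at most five points. Let it carry $\mu$ types, counted with multiplicity, and contain $\mu'$ link items. If $\mu=\mu'=0$, its value equals its size, so assume otherwise.

Let $X/60$ be the total size of its diagonal items. Both its size and its value are within $10\eta H\le10^{-3}$ of $(12\mu+28\mu'+X)/60$. Each diagonal item contributes to $X$ either $15$, or $22.5$, or a number in $[18.75,20.625]$. Therefore

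$$X\in\{0\}\cup[15,22.5]\cup\{30\}\cup[33.75,35.625]\cup[37.5,45]\cup[48.75,\infty).$$

The number $60-12\mu-28\mu'$ is at most $-4$ or belongs to $\{0,4,8,12,20,24,32,36,48\}$. If it differs from $X$ by at least $0.375$, then size and value lie on the same side of 1, as required. Only two cases remain.

1. *There are exactly one core item, one diagonal item and one link item.* Let the first two have offsets $(a,b)$ and $h$, and let the third have index $\nu$. The total offsets are
$$a-a_\nu+h-H_\nu\qquad\text{and}\qquad b-b_\nu+h-H_\nu .$$
We must show that the first is positive whenever the second is. If $|h-H_\nu|>2B$, they have the same sign. If $h=H_\nu$, we use that $b>b_\nu$ implies $a>a_\nu$. If $h=H_\nu+b_\nu$, then $b>0$ forces $\psi(\vartheta)\ge1$ for the core item. Hence $a\ge0.9A>a_\nu-b_\nu$.

2. *There are five types and no auxiliary items.* If the types are not balanced, the terms $A\psi(\vartheta)$ sum to a nonzero multiple of $A$. The other terms contribute at most $A/2$ in absolute value, so both total offsets have the same sign. Five anchors have value 1.

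   Suppose finally that the types belong to an edge $uw$, with $u\in C$. No rounded pair of the second kind occurs. If the numbers $\langle p\rangle$ do not sum to zero, both total offsets again have the same sign, by (6). Otherwise the total offsets are
$$3^i+\alpha-2\cdot3^j\qquad\text{and}\qquad-3^{R-i}+\beta+3^{R-j}.$$
Here $i$ comes from the item of type $u_1$, $j$ from the edge item, and $\alpha\ge0\ge\beta$ from $w$. The first offset is positive if $i>j$, and the second is nonpositive if $i\le j$.

This proves the claim. In particular, $\mathbf d$ is feasible for (2).

*Demands and uniqueness.* The following are patterns of value exactly 1:

- four items of size $\frac14$;
- any three diagonal items whose offsets sum to zero, repetitions allowed;
- five anchors;
- the anchor, diagonal item $H_\nu+b_\nu$ and link item $\nu$, which fit because $b_\nu-a_\nu\le K/10$;
- core item $\nu$, diagonal item $H_\nu$ and link item $\nu$.

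Let the demand vector be the sum of these patterns. Then $\mathbf d$ is optimal, and every optimal solution gives each listed pattern the value 1.

These equations have only one solution. The first determines the dual value at offset $-4^\kappa$. The triples $(h,h,-2h)$ then determine it at all offsets $-(-2)^j$, including $-1$. The triples $(0,0,0)$, $(h,-h,0)$ and $(h,-\lfloor h/2\rfloor,-\lceil h/2\rceil)$ determine the other diagonal items by induction. The last three kinds of patterns determine the anchor, the link items and the remaining core items, in this order. Every item occurs in a listed pattern, so all demands are positive. They are also polynomially bounded.

*Upper bound on $s^*$.* The function $f_S$ is an extension. A nonempty multiset from $S$ of size below $\frac12$ is a single point, a core item together with the item of size $\frac14$, or two core items. A sum of two core items can be ignored if some rounded pair has no larger size and no smaller value. The positive values of $\varphi_S$ on $[0,\frac12)$ are therefore among the following:

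- $(R+1)|Q|$ values (7) for each $u\in C$, and $|Q|$ rounded values for each $u\notin C$;
- $O(m+N^2)$ values from single items, sums with the item of size $\frac14$, two anchors, and rounded pairs of the second kind;
- sums of types $u_i,w_{i'}$ or $u_i,e_{uw}$, where $uw$ is an edge.

In the last group, the two vectors $p$ have a common zero coordinate that depends only on the types. Indeed, $u$ and $w$ have different colours. So some $\pi$ satisfies $\rho_\pi(u)\ne i$ and $\rho_\pi(w)\ne i'$, and some $\pi$ satisfies $\rho_\pi(u)\ne i$ and $\sigma_\pi(u)\ne\sigma_\pi(w)$. This group thus has $O(NT^{n-1})$ values.

As $T=N^2$, the last two groups have $o(|Q|)$ values together. For large $N$,

$$s^*\le2(\tau R+N+1)|Q|.\tag{8}$$

*Lower bound on $s^*$.* Let $f$ be any extension. By (7) and superadditivity, $f(t_{u,p,j})\ge v_{u,p,j}$. For $p\in Q$, define $p^u\in Q$ by $p^u_\pi:=\sigma_\pi(u)p_\pi$. For $0\le j<R$, put

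$$C_{p,j}:=\{u:\ f(t_{u,p^u,j})<v_{u,p^u,j+1}\}.$$

This is a vertex cover. Otherwise, let $uw$ be an uncovered edge. The table contains an item of type $e_{uw}$ with vector $-(p^u+p^w)$ and index $j$. Its size, $t_{u,p^u,j}$ and $t_{w,p^w,j}$ sum to exactly 1. Their images under $f$ sum to at least

$$1+\eta\,(3^{R-j}-2\cdot3^{R-j-1})>1,$$

which is impossible.

For each $u\in C_{p,j}$, the function $f$ has a value in $[v_{u,p^u,j},v_{u,p^u,j+1})\subset(0,\frac12)$. These intervals are disjoint for distinct triples $(u,p,j)$, because $p\mapsto p^u$ is a bijection and the numbers $c_{u,p}$ are distinct multiples of $K$. Hence $s^*\ge2\tau R|Q|$.

Since $N\le(\Delta+1)\tau$, this bound and (8) give

$$\tau\le\frac{s^*}{2R|Q|}\le\Big(1+\frac{\Delta+2}{R}\Big)\tau.$$

The construction takes polynomial time for fixed $\Delta$, $R$ and $\varepsilon$. Choosing $R$ large enough, (a) and (b) follow from the two results on vertex cover. ∎

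## 4. COMPARISON WITH THE CONSTRUCTIONS OF THE LITERATURE

The known constructions do not give the guarantee of Assertion 1. For $n\ge2$, take the sizes

$$x_i:=\frac1{2n+1}+\frac{2^{i-n-1}}{2n(2n+1)}<\frac1{2n},\qquad i=1,\dots,n,$$

and their complements $1-x_i$, all with demand 1. Then $m=k=2n$, and the sizes themselves form an optimal, though not basic, dual solution.

Add the points $(jx_1,\,j/(2n))$ for $2\le j\le n$, counting each as $j$ short items. The enlarged set is feasible: a roll holds at most $2n$ short items, and a long item leaves room for at most one. Below size $\frac12$, the new points dominate all sums of two or more short items. Hence $s^*\le2m-1$, and Assertion 1 yields fewer than $2m^2$ steps. In contrast:

- The *closure* has at least $2^{m/2}$ steps. The subset sums of $x_1,\dots,x_n$ are distinct and below $\frac12$, and each is one of its values.
- Every *equally spaced* extension has at least $2^{m/2-1}$ steps. Its spacing is at most $x_2-x_1$, while $x_n-x_1=(2^{n-1}-1)(x_2-x_1)$.

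The ratio of the closure is unbounded even for $k=5$ and a unique dual solution. In the instances of Section 3, at least $N^2/(\Delta+1)$ ordered pairs $(u,w)$ have equal colours. For each of them, the sums of types $u_1,w_2$ realize every $p\in Q$. The corresponding numbers $A\psi(u_1+w_2)+K\langle p\rangle$ are distinct multiples of $K$. Both offsets of any sum of two core items lie within $K/5$ of one such multiple of $K$, so the closure takes a different value near each of these numbers. It thus has at least $N^2|Q|/(\Delta+1)$ steps, whereas $s^*=O(N|Q|)$ by (8).

## 5. CONCLUSIONS

A staircase extension with the fewest steps can be computed in polynomial time when all items exceed one fifth of the roll. Unless P = NP, this threshold cannot be lowered. For five items per roll, the best approximation factor is 2, assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP. For fixed $k\ge6$, the best factor for instances with at most $k$ items per roll lies between 2 and $k-3$ under the same assumptions. Whether it grows with $k$ remains open.
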